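\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DR}{\mathcal{DR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\alg}{\mathrm{alg}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}

\title{Must a Robot Know the Drift? Competing with Clairvoyant Replanning in Time-Varying MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that can afford only $B$ observations must decide when to take them. Existing update rules for time-varying Markov decision processes (TVMDPs) decide from a known bound on the drift. We give a rule that is told nothing about the drift and competes with every \emph{clairvoyant replanner}, which knows all future dynamics and freely chooses its replanning times and plans. Under a mixing condition, the rule's dynamic regret is at most $1+\gamma$ times the replanner's, plus a term of order $(\sum_I|I|^{2/3})^{3/2}\sqrt{\log B/B}$ and terms that do not depend on $B$. Here $I$ ranges over the intervals between replanning times. For scarce budgets we determine the value of drift information: advance knowledge of the entire drift sequence improves the minimax regret by a factor of at most $O(\sqrt{\log B})$, and this is tight. The rule observes in randomly timed bursts whose rate responds to past observations. Without either randomization or this feedback, the factor is $\Omega(B^{1/6})$.
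\end{abstract}

\section{Introduction}

A rover on changing terrain pays for every localization and every new plan. Musavi et al.~\cite{source} model this as a TVMDP with a cap on the number of updates, and ask where along the horizon the updates belong. Their rule computes the schedule from a known sequence of drift bounds, and they compare it experimentally with the best offline schedule. They name the need for known drift as a main limitation. They also observe that a large change in the model need not be worth an update. Both points lead to one question:
\begin{center}
\emph{Can a robot that is told nothing about the drift replan as well as one that knows the future?}
\end{center}

One line of work assumes feedback at every step. Known drift bounds are used for estimation in~\cite{ornik} and to set restarts or windows in~\cite{besbes,cheung}. Random multi-scale tests remove the need for this knowledge~\cite{auer,wei}, and give regret $\tilde O(V^{1/3}T^{2/3})$ for horizon $T$ and total variation $V$. In bandits it is enough to pay for changes of the best arm~\cite{abbasi,suk}, or only for the significant ones~\cite{suk}. In none of these works does the learner choose when to observe.

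A second line limits feedback. Label-efficient prediction~\cite{cesa} and budgeted learning~\cite{efroni} compete with a fixed decision. Immorlica et al.~\cite{immorlica} schedule samples for a known Gaussian drift process. Lee et al.~\cite{lee} study pauses in policy learning, and Musavi and Ornik~\cite{musavi} bound the regret of a given update schedule. The closest result for unknown drift is that of Li and Li~\cite{li}, who obtain $\tilde O(T(V/B)^{1/3})$ for bandits with $B=\omega(T^{3/4})$ queries. Their algorithm spends the budget at a nearly uniform pace. This suffices for a bound in $V$, because $V$ records neither when the changes occur nor whether they affect the decision.

In this paper, we answer the question by a guarantee that holds for each TVMDP separately and against all replanning schedules at once. The difficulty is circular: the robot should observe more often when its plan goes stale quickly, but it can learn this only by observing. We show that sparse random bursts of observations estimate the cost of staleness well enough to set their own rate.

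\paragraph{Contributions.} We prove three results:
(i)~a rule with a hard budget and no drift information is $(1+\gamma)$-competitive with every clairvoyant replanner, up to additive terms whose budget-dependent part is optimal (Theorem~\ref{th:main});
(ii)~for scarce budgets, the price of not knowing the drift sequence is $\Theta(\sqrt{\log B})$, and it is polynomial for deterministic rules and for schedules that ignore the observations (Theorem~\ref{th:price});
and (iii)~every schedule computed from the drift sequence alone, even the exact one, can be polynomially worse than our rule (Proposition~\ref{prop:drift}).

\paragraph{Outline.} Section~\ref{sec:problem} defines the model and the benchmark. Section~\ref{sec:main} states the results and describes the rule. Section~\ref{sec:conclusion} discusses their scope. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

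Let $\mathcal M=(\mathcal S,\mathcal A,T,\{P_t\}_{t=0}^{T-1},\{r_t\}_{t=0}^{T-1})$ be a TVMDP with $S\ge2$ states, $A\ge2$ actions, horizon $T\ge2$, and a fixed initial state. The rewards $r_t:\mathcal S\times\mathcal A\to[0,1]$ are known. The kernels are fixed in advance and unknown, as is the drift
\[
\eps_t:=\max_{s,a}\max\big\{\|P_{t+1}(\cdot\mid s,a)-P_t(\cdot\mid s,a)\|_\tv,\ |r_{t+1}(s,a)-r_t(s,a)|\big\}.
\]
For an interval $I$ of times, put $\eps(I):=\sum_{t:\,t,t+1\in I}\eps_t$. Let $V:=\sum_t\eps_t$. A \emph{partition} is a partition of $\{0,\dots,T-1\}$ into intervals, and $\log$ has base two.

We use the observation model of~\cite{source}. At time $t$ the agent chooses $a_t$ and decides whether to observe this transition. If so, it receives $(s_t,a_t,s_{t+1})$ at time $t+1$ and may replan. This is one \emph{update}. The agent receives no other feedback, may randomize, and must make at most $B$ updates on every run.

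\begin{example}[A dust storm]\label{ex:storm}
A rover's slip dynamics are constant except during a storm at an unknown time. The storm lasts $T/B^{1/3}$ steps and contains about $B^{2/3}$ abrupt changes. The rate $T(V/B)^{1/3}$ then equals $TB^{-1/9}$. We will see that, for $B\le T^{2/3}/\log T$, a schedule fixed in advance can be forced to lose $\Omega(TB^{-1/3})$, whereas our rule loses $O(TB^{-1/2}\sqrt{\log B})$.
\end{example}

\subsection{Plans and Clairvoyant Replanners}

A \emph{plan} is a list of at most $S$ actions, repeated cyclically. We fix a nonempty library $\Pi$ of plans. It may contain all of them, and $\ln|\Pi|\le(S+1)\ln A$ in any case.

\begin{definition}[Clairvoyant replanner]
A clairvoyant replanner on a partition $\cI$ is a controller that knows $\mathcal M$. At the start of each $I\in\cI$ it sees the whole history, and selects at most $S$ initial actions followed by a plan in $\Pi$. It executes this selection until $I$ ends. It has no budget constraint.
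\end{definition}

Between updates, the skip-update algorithm of~\cite{source} propagates its state estimate by a deterministic map on $\mathcal S$. Its actions therefore enter a cycle of length at most $S$ within $S$ steps. For the full library, the definition thus covers that algorithm under every fixed schedule, including the best offline schedule with exact kernels.

\subsection{Performance Metric: Dynamic Regret}

For a controller $X$, let $J^X:=\E\sum_{t=0}^{T-1}r_t(s_t,a_t)$. Let $J^\star$ be the optimal value with known kernels and full state observation. The dynamic regret is $\DR(X):=J^\star-J^X$. Our upper bounds hold for every initial state.

\section{Main Results}\label{sec:main}

Section~\ref{sec:analysis} states the guarantee, Section~\ref{sec:price} shows in what sense it is optimal, and Section~\ref{sec:rule} describes the rule.

\subsection{Dynamic Regret Analysis}\label{sec:analysis}

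We use an overlap condition of the kind in~\cite{zhang,source}, stated for the library so that it does not refer to the learning algorithm. Fix $m\ge1$ and $\eta\in(0,1]$. Let $\cQ$ be the set of kernels $Q$ with the following property: if any plan in $\Pi$ is run under $Q$ for $m$ steps, from any position in its cycle, then the state distributions obtained from any two initial states are within total variation distance $1-\eta$.

\begin{assumption}[Mixing]\label{ass:mix}
The constants $m,\eta$ are known, and $P_t\in\cQ$ for all $t$.
\end{assumption}

For $Q\in\cQ$, let $g(\pi;Q,f)$ be the long-run average of $f(s,a)$ when $\pi$ is run under $Q$. It does not depend on the starting point (Lemma~\ref{lem:poisson}). Define
\[
g_t(\pi):=g(\pi;P_t,r_t),\qquad g_t^\star:=\max_{\pi\in\Pi}g_t(\pi),\qquad \ell_t(\pi):=g_t^\star-g_t(\pi),\qquad \Reg(X):=\sum_{t=0}^{T-1}g^\star_t-J^X .
\]
The gap $\ell_t(\pi)$ measures how stale $\pi$ is. The difference $\DR(X)-\Reg(X)$ is the same for all $X$. It contains the advantage of state feedback over the library, which can be linear in $T$ even for a known stationary model. Finally, put
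\[
W(\cI):=\sum_{I\in\cI}|I|^{2/3},\qquad
\Gamma:=\min_{\text{partitions }\cJ}\ \sum_{J\in\cJ}\Big(|J|\min\{1,\eps(J)\}+\sqrt{|J|\log T}\Big).
\]
Throughout, $C$ denotes constants bounded by a polynomial in $S$, $A$, $m/\eta$ and $1/\gamma$, and $c>0$ denotes universal constants.

\begin{theorem}[Competing with clairvoyant replanning]\label{th:main}
Let $B\ge2$ and $\gamma\in(0,1]$. Algorithm~\ref{alg} makes at most $B$ updates, changes its plan only at updates, and uses no drift information. Under Assumption~\ref{ass:mix}, for every partition $\cI$ and every clairvoyant replanner $X$ on $\cI$,
\begin{equation}\label{eq:main}
\DR(\alg)\le(1+\gamma)\,\DR(X)+C\left(W(\cI)^{3/2}\sqrt{\frac{\log B}{B}}+W(\cI)+\Gamma\right).
\end{equation}
The same inequality holds with $\Reg$ in place of $\DR$ on both sides.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It applies unchanged when $\Pi$ consists of stationary policies $\mathcal S\to\mathcal A$, executed by a low-level controller that reports data only at updates.

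\paragraph{Interpretation.}
The first additive term is the cost of the budget. It depends on the replanner's intervals and not on the drift. The second is dominated by the first when $B\le T^{2/3}$, since $W(\cI)\ge T^{2/3}$. The drift enters only through $\Gamma$. Intervals of equal length give
\[
\Gamma=O\big((V\log T)^{1/3}T^{2/3}+\sqrt{T\log T}\big),
\]
which is, up to logarithms, the minimax rate with \emph{unlimited} observations~\cite{besbes}.

For instance, suppose a maximizer of $g_t$ can be chosen to change fewer than $n$ times. The corresponding partition has $W\le n^{1/3}T^{2/3}$, so
\[
\Reg(\alg)\le C\big(T\sqrt{n\log B/B}+n^{1/3}T^{2/3}+\Gamma\big).
\]
For $B\le T$ this is $o(T)$ whenever $n=o(B/\log B)$ and $V=o(T/\log T)$. The model may change abruptly far more often than the robot can observe it.

\subsection{The Value of Knowing the Drift}\label{sec:price}

In this subsection $\Pi$ contains the constant plans and $\gamma=1$. For $\beps\in[0,1]^{T-1}$, let $\mathfrak M(\beps)$ be the class of TVMDPs that satisfy Assumption~\ref{ass:mix} and $\eps_t\le\beps_t$ for all $t$. The best guarantee for an agent that knows $\beps$ is
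\[
\Reg^\star(\beps,B):=\inf_{\text{agents }X}\ \sup_{\mathcal M\in\mathfrak M(\beps)}\Reg(X).
\]
The \emph{ratio} of an agent $X$ is $\sup_{\beps}\sup_{\mathcal M\in\mathfrak M(\beps)}\Reg(X)/\Reg^\star(\beps,B)$. Let
\[
\Phi(\beps,B):=\min_{\cI}\Big\{\sum_{I\in\cI}|I|\min\{1,\beps(I)\}+\frac{W(\cI)^{3/2}}{\sqrt B}\Big\}.
\]

\begin{theorem}[The price of unknown drift]\label{th:price}
Let $2^{10}\le B\le T^{2/3}/\log T$.
\begin{enumerate}
\item[(i)] For every $\beps$, $\ c\,\Phi(\beps,B)\le\Reg^\star(\beps,B)\le C\,\Phi(\beps,B)$.
\item[(ii)] Algorithm~\ref{alg} has ratio at most $C\sqrt{\log B}$.
\item[(iii)] Every agent without advance information on $\beps$ has ratio at least $\sqrt{\log B}/C$, even if it is told $\beps_t$ at each time $t$.
\item[(iv)] An agent with no information on $\beps$ has ratio at least $B^{1/6}/C$ if it is deterministic, or if it chooses its update times independently of its observations.
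\end{enumerate}
\end{theorem}

On individual TVMDPs, the magnitude of the drift can be a poor guide even when it is known exactly. The next result covers periodic and drift-threshold schedules, and the rule of~\cite{source} as implemented there.

\begin{proposition}[Schedules computed from the drift]\label{prop:drift}
Let $S=3$, $A=2$, $m=2$, $\eta=1$, and let $B$ be as in Theorem~\ref{th:price}. Suppose the update times of an agent $X$ are a possibly random function of $T$, $B$, the rewards and the exact sequence $(\eps_t)$. Then on some TVMDP satisfying Assumption~\ref{ass:mix},
\[
\Reg(X)\ge cTB^{-1/3},\qquad \Reg(\alg)\le C\big(T\sqrt{\log B/B}+\sqrt{TB\log T}\big).
\]
\end{proposition}

For $B=\lfloor\sqrt T\rfloor$ the two bounds have orders $T^{5/6}$ and $T^{3/4}\sqrt{\log T}$. Both results are proved in Appendix~\ref{app:lower}.

\subsection{Adaptive Update Rule Design}\label{sec:rule}

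Suppose first that each update has a price $\lambda$. Accuracy $2^{-j}$ takes about $4^j$ observations. Their price $\Lambda_j:=\lambda4^j$ equals the loss from acting at that accuracy for $\lambda8^j$ steps. The rule maintains such a \emph{level} $j$ and has three components.

\paragraph{Audits.}
An audit of scale $i\le j$ is a burst of $O((j-i+1)4^i)$ consecutive updates. It estimates the gaps of all plans to within a small multiple of $2^{-i}$ (Appendix~\ref{app:details}). In each \emph{round} the rule starts an audit of scale $i$ with probability $2^{-i}/\Lambda_j$. If no audit starts, it executes one step of its plan. With $\psi(y):=\min\{1,(y-1)_+\}$, we have
\begin{equation}\label{eq:layer}
\sum_{i=1}^j2^{-i}\psi(2^ix)=\big(\min\{x,1\}-2^{-j}\big)_+\qquad(x\ge0),
\end{equation}
because the $i$th term is the length of $[0,x]\cap[2^{-i},2^{1-i}]$. Each scale is responsible for one of these layers, so large gaps are measured by cheap and frequent audits. This combines the random replays of~\cite{auer,wei,suk} with the idea of randomized multilevel estimation~\cite{rhee}.

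\paragraph{Stages.}
Rounds are grouped into stages. Within a stage, plans are drawn by exponential weights~\cite{freund} on the estimated gaps. The stage \emph{fails} once every plan has accumulated a large estimated gap, much as a phase ends in the marking algorithm for task systems~\cite{borodin}. Otherwise it \emph{times out} after $\lambda8^j$ rounds. A failure lowers the level, which raises the observation rate. A time-out raises the level.

\paragraph{Phases.}
The budget is split equally among $O(\log B)$ phases. When a phase has spent its share, the price is multiplied by eight. This is the only source of the factor $\sqrt{\log B}$.

\begin{algorithm}[ht]
\caption{Audit-Based Update Rule (execution stops at time $T$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T$, $B$, $\Pi$, and the constants $\xi,M$ of Appendix~\ref{app:details}
\STATE $K\leftarrow\lceil\log_4B\rceil+1$; \ $\lambda_k\leftarrow8^k\lceil T/B^{3/2}\rceil$ and $B_k\leftarrow\lfloor B/K\rfloor$ for $0\le k<K$
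\FOR{phase $k=0,\dots,K-1$}
\STATE $\lambda\leftarrow\lambda_k$, $j\leftarrow0$. End the phase right after its $B_k$th update, even inside an audit.
\LOOP
\STATE Start a stage: $Z\leftarrow0\in\mathbb R^\Pi$; draw the plan uniformly from $\Pi$
\FOR{round $n=1,\dots,\lambda8^j$}
\STATE Draw at most one scale, taking each $i\in\{1,\dots,j\}$ with probability $2^{-i}/\Lambda_j$
\IF{a scale $i$ is drawn}
\STATE $\hat\ell\leftarrow\textsc{Audit}(i,j)$; \ $Z(\pi)\leftarrow Z(\pi)+\Lambda_j\psi(2^i\hat\ell(\pi))$ for all $\pi$
\STATE Draw a new plan $\pi$ with probability proportional to $\exp(-\xi Z(\pi)/\Lambda_j)$
\STATE If $\min_\pi Z(\pi)\ge M\Lambda_j$, the stage fails and ends
\ELSE
\STATE Execute one step of the plan; make this step an update if $n=\lambda8^j$
\ENDIF
\ENDFOR
\STATE $j\leftarrow j-1$ if the stage failed, and $j\leftarrow j+1$ otherwise
\ENDLOOP
\ENDFOR
\STATE Keep the current plan and make no further updates
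\end{algorithmic}
\end{algorithm}

A stage at level $0$ has no audits and cannot fail. The update in the last round of a stage pays for the change of plan that follows it.

\section{Concluding Remarks}\label{sec:conclusion}

A robot can set its observation rate from how quickly all of its plans become bad, and it can measure this within the same budget. The resulting rule competes with every clairvoyant replanning schedule. For scarce budgets, the drift sequence is worth a factor $\Theta(\sqrt{\log B})$ in the worst case, and learning it only as time passes does not reduce this order.

\paragraph{Limitations.}
The results are statistical. The rule keeps a weight for each plan and solves feasibility problems over $\cQ$, and we do not claim that it is computationally efficient. The constants are polynomial but large, and we report no experiments. The benchmark is restricted to a library of mixing plans. Optimality is proved only for $B\le T^{2/3}/\log T$. We do not determine whether the terms $W(\cI)$ and $\Gamma$ can be reduced, or whether $1+\gamma$ can be replaced by $1$.

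\appendix
\section*{\centering Appendix}
\section*{Table of Contents}
\begin{itemize}
\item Appendix~\ref{app:details} specifies the audits and the constants.
\item Appendix~\ref{app:main} proves Theorem~\ref{th:main}.
\item Appendix~\ref{app:lower} proves Theorem~\ref{th:price} and Proposition~\ref{prop:drift}.
\end{itemize}

\section{Additional Details for the Update Rule}\label{app:details}

The constants are
\begin{gather*}
D:=S+m/\eta,\qquad \xi:=\gamma/6,\qquad c_1:=SA(1+80S\sqrt A)+2D,\qquad \kappa:=8c_1D(1+D)^2,\\
H_0:=\lceil2\kappa/\xi\rceil,\qquad c_2:=7+(4D+1)(26H_0^2+1),\qquad c_3:=c_2+2\ln|\Pi|/\xi,\qquad M:=2c_3/\xi .
\end{gather*}

\paragraph{Probes.}
A probe of size $H$ consists of $H$ episodes of $H$ steps. Every step is an update, and the probe uses only its own data. Let $\beta_N:=20S\sqrt{AH}\,N^{-3/4}$, with $\beta_0:=\infty$. For $k=1,\dots,H+1$, let $N_k(s,a)$ be the number of visits to $(s,a)$ in the first $k-1$ episodes, and put
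\[
b_k(s,a):=\min\{1,\beta_{N_k(s,a)}\}.
\]
Choose $Q_k\in\cQ$ such that, for every visited pair, $Q_k(\cdot\mid s,a)$ is within total variation distance $\beta_{N_k(s,a)}/2$ of the empirical next-state distribution. If there is no such kernel, choose any $Q_k\in\cQ$. Episode $k\le H$ runs a plan $\pi_k$ that maximizes $g(\pi;Q_k,b_k)$. Since $b_1\equiv1$, we take $\pi_1$ to be the plan already in force. The output is $Q_{H+1}$.

This is reward-free exploration in the style of~\cite{kaufmann}. As in~\cite{audibert}, the confidence widths are inflated at small counts to avoid a logarithmic factor.

\paragraph{Audits.}
$\textsc{Audit}(i,j)$, started at time $t$, runs $12(j-i)+1$ consecutive probes of size $H_02^i$. Let $\hat g(\pi)$ be the median of $g(\pi;Q,r_t)$ over their outputs $Q$. The audit returns $\hat\ell(\pi):=\max_{\pi'}\hat g(\pi')-\hat g(\pi)$.

\section{Proof of Theorem~\ref{th:main} and Supporting Results}\label{app:main}

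Section~\ref{app:helper} relates rewards to gaps. Section~\ref{app:proof} derives the theorem from a lemma on audits and a lemma on stages, which are proved in Sections~\ref{app:audit} and~\ref{app:stage}.

\subsection*{Notation and Definitions}

A plan $\pi$ and a kernel $Q$ define a Markov chain $Q^\pi$ on pairs $x=(\text{position in the cycle},\text{state})$. A function of $(s,a)$ is read as a function of $x$ through the action prescribed at $x$. We write $\spn(F):=\max F-\min F$, and use $|\mu F-\mu'F|\le\|\mu-\mu'\|_\tv\,\spn(F)$. For a partition $\cI$, put
\[
\cL(\cI):=\sum_{I\in\cI}\min_{\pi\in\Pi}\sum_{t\in I}\ell_t(\pi).
\]
We have $|\cI|\le W(\cI)$ and $\max\{1,V\}\le\Gamma$. The latter holds because $\eps(J)\le|J|\min\{1,\eps(J)\}$, and each increment between two intervals is at most $1\le\sqrt{|J|\log T}$.

Rounds are indexed by their starting times. For a round $t$ at level $j$, let $\rho_t:=2^{-j}$. Let $\pi_t$ be the plan held at its start, and $p_t$ the distribution from which that plan was drawn. Let $z_t\in[0,\Lambda_j]^\Pi$ be the vector added to $Z$, with $z_t=0$ if there is no audit. We write $\E_t$ for expectation given the entire history before the scale is drawn.

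The last audit of a phase may be cut short by the budget or the horizon. In that case $z_t$ denotes the vector it would have produced had it continued, with $P_u:=P_{T-1}$ for $u\ge T$ and $\eps_u:=0$ for $u\ge T-1$. This vector is used only in the analysis.

\subsection{Helper Lemmas: From Rewards to Gaps}\label{app:helper}

\begin{lemma}\label{lem:poisson}
Let $Q,Q'\in\cQ$ and $\pi\in\Pi$, and fix a reference pair $x_0$.
\begin{enumerate}
\item[(a)] The chain $Q^\pi$ has a unique stationary distribution $\mu$. For every $F$, the equation $g+v=F+Q^\pi v$ has a unique solution $(g,v)$ with $g\in\mathbb R$ and $v(x_0)=0$. It satisfies $g=\mu F$ and $\spn(v)\le D\,\spn(F)$.
\item[(b)] If $\|Q(\cdot\mid s,a)-Q'(\cdot\mid s,a)\|_\tv\le b(s,a)$ for all $(s,a)$, then for every $[0,1]$-valued $f$,
\[
|g(\pi;Q,f)-g(\pi;Q',f)|\le D\,g(\pi;Q,b).
\]
\item[(c)] Let $f,f'$ be $[0,1]$-valued. If $(Q,f)$ and $(Q',f')$ differ by at most $e$ at every $(s,a)$, then their solutions satisfy $|g-g'|\le2De$ and $\|v-v'\|_\infty\le4D^2e$.
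\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F_N:=\sum_{n<N}(Q^\pi)^nF$. If $x,y$ have the same position, their $n$-step distributions are within $(1-\eta)^{\lfloor n/m\rfloor}$. Hence $|F_N(x)-F_N(y)|\le(m/\eta)\spn(F)$. In general, the chain from $x$ reaches the position of $y$ after some $k<S$ steps. If $N>k$, compare the first $k$ terms from $x$ with the last $k$ terms from $y$, and apply the previous bound to the rest. If $N\le k$, compare term by term. Thus $\spn(F_N)\le D\,\spn(F)$ for all $N$.

Taking $F$ to be the indicator of a recurrent class shows that there is only one such class. For a finite chain with one recurrent class, the equation has $g=\mu F$, its solution $v$ is unique up to a constant, and the Ces\`aro limit of $F_N-Ng$ is a solution~\cite[Section~8.2]{puterman}. This gives the span bound.

(b) Integrate the equation for $(Q',f)$ against $\mu$. This gives $g'-g=\mu(Q'^\pi-Q^\pi)v'$, and $\spn(v')\le D$.

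(c) The pair $(g-g',v-v')$ solves the equation for $Q$ with $F=f-f'+(Q^\pi-Q'^\pi)v'$. Since $\|F\|_\infty\le(1+D)e\le2De$, part (a) applies.
\end{proof}

Consider a controller that, before each step, declares the step either \emph{exceptional} or \emph{regular}. At a regular step it follows a plan $\pi_t\in\Pi$. Divide the regular steps into \emph{runs}, each an uninterrupted execution of one plan. Let $Y$ be the number of runs plus the number of exceptional steps.

\begin{lemma}\label{lem:exec}
Every such controller $X$ satisfies $\big|\Reg(X)-\E\sum_{t\text{ regular}}\ell_t(\pi_t)\big|\le2D\,\E Y+4D^2V$.
\end{lemma}

\begin{proof}
Let $v_t^\pi$ be the solution for $(P_t,r_t)$, so that $\|v_t^\pi\|_\infty\le D$. At a regular step, $r_t(s_t,a_t)-g_t(\pi_t)$ is the conditional expectation of $v_t^{\pi_t}(x_t)-v_t^{\pi_t}(x_{t+1})$. By Lemma~\ref{lem:poisson}(c), these differences telescope over a run $I$ to at most $2D+4D^2\eps(I)$ in absolute value. At an exceptional step, $|g_t^\star-r_t(s_t,a_t)|\le1$.
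\end{proof}

We record three consequences. Declaring the initial actions of a clairvoyant replanner $X$ on $\cI$ exceptional gives
\begin{equation}\label{eq:comp}
\cL(\cI)\le\Reg(X)+C\big(W(\cI)+\Gamma\big).
\end{equation}
Using on each $I$ a plan that is optimal at its first time, Lemma~\ref{lem:poisson}(c) gives
\begin{equation}\label{eq:Ldrift}
\cL(\cI)\le4D\sum_{I\in\cI}|I|\min\{1,\eps(I)\}.
\end{equation}
On the partition that defines $\Gamma$, the controller using these plans has $\Reg\le C\Gamma$. Its value is at most $J^\star$, so
\begin{equation}\label{eq:Delta}
\Delta:=J^\star-\sum_tg_t^\star\ge-C\Gamma .
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:proof}

The first lemma says that audits estimate every gap with small relative bias. Apart from a drift term, both their additive bias and their price are $O(\rho_t)$ per round.

\begin{lemma}[Audits]\label{lem:audit}
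There are deterministic numbers $\omega_t\ge0$ with $\sum_{t<T}\omega_t\le9H_0\Gamma$ such that, in every round $t$ and for every $\pi\in\Pi$,
\[
(1-\xi)\ell_t(\pi)-3\rho_t-\omega_t\ \le\ \E_tz_t(\pi)\ \le\ \frac{\ell_t(\pi)}{1-\xi}+2\rho_t+\omega_t .
\]
The conditional expected number of audit steps in the round is at most $26H_0^2\rho_t/\lambda$.
\end{lemma}

The second lemma is deterministic. It says that the level adapts well enough to pay for these $O(\rho_t)$ terms, against every partition at once.

\begin{lemma}[Stages]\label{lem:stage}
Let $\pi^\star_t\in\Pi$ be constant on each interval of $\cI$. On every realization, summing over the rounds of a phase with price $\lambda$,
\[
\sum_t\big(\langle p_t,z_t\rangle+c_2\rho_t\big)\le(1+2\xi)\sum_tz_t(\pi_t^\star)+86M\lambda^{1/3}W(\cI).
\]
\end{lemma}

Since $K\le B$, we have $B_k\ge B/(2K)$ and $B_k\ge1$. Also $\sum_kB_k\le B$, so the budget is respected. By construction, every change of plan immediately follows an update. Fix $\cI$, write $W=W(\cI)$, and let $\pi_t^\star$ attain $\cL(\cI)$.

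\medskip\noindent\textbf{One phase.}
Condition on the history at the start of a phase with price $\lambda$, and let $N$ be its number of updates. Sums run over its rounds. An update outside an audit occurs only in a stage with $\lambda8^j$ rounds, over which $\sum\rho_t=\Lambda_j\ge\lambda$. With Lemma~\ref{lem:audit} this gives
\[
\lambda\,\E N\le(26H_0^2+1)\,\E\sum_t\rho_t .
\]
A newly drawn plan is held up to and including the next round with an audit, unless the stage or the horizon ends first. These rounds start at consecutive times, and their number is conditionally independent of the drawn plan. Hence $\E\sum_t\ell_t(\pi_t)=\E\sum_t\langle p_t,\ell_t\rangle$. Using the definition of $c_2$ and both lemmas,
\begin{align*}
(1-\xi)\,\E\Big[\sum_t\ell_t(\pi_t)+(4D+1)\lambda N\Big]
&\le\E\sum_t\big(\langle p_t,z_t\rangle+(c_2-4)\rho_t+\omega_t\big)\\
&\le\E\sum_t\big((1+2\xi)z_t(\pi^\star_t)-4\rho_t+\omega_t\big)+86M\lambda^{1/3}W\\
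&\le\E\sum_t\Big(\frac{1+2\xi}{1-\xi}\,\ell_t(\pi^\star_t)+3\omega_t\Big)+86M\lambda^{1/3}W .
\end{align*}
Since $\xi\le1/6$, we have $(1+2\xi)/(1-\xi)^2\le1+6\xi=1+\gamma$. As $\lambda\ge1$, setting $C_1:=104M$ yields
\begin{equation}\label{eq:phase}
\E\Big[\sum_t\ell_t(\pi_t)+4DN\Big]\le\E\Big[\sum_t\big((1+\gamma)\ell_t(\pi_t^\star)+4\omega_t\big)-\lambda N\Big]+C_1\lambda^{1/3}W .
\end{equation}

\medskip\noindent\textbf{Summing over phases.}
Apply Lemma~\ref{lem:exec} with the audit steps declared exceptional. Each run starts at time $0$ or right after an update, so $Y$ is at most one plus twice the total number of updates.

Let $\nu$ be the last phase that starts. Each phase $k<\nu$ makes exactly $B_k$ updates. If phase $K-1$ also exhausts its share, the later steps have total gap at most $T\le\lambda_{K-1}B_{K-1}$, which the term $-\lambda N$ of that phase cancels. Summing~\eqref{eq:phase} over the phases that start gives
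\begin{equation}\label{eq:sum}
\Reg(\alg)\le(1+\gamma)\cL(\cI)+C\Gamma+\E\Big[2C_1\lambda_\nu^{1/3}W-\sum_{k<\nu}\lambda_kB_k\Big].
\end{equation}
If $\nu=0$, the bracket is at most $2C_1(1+T^{1/3}/\sqrt B)W\le2C_1(W+W^{3/2}/\sqrt B)$. If $\nu\ge1$, it is at most
\[
\sup_{\lambda>0}\Big(2C_1\lambda^{1/3}W-\frac{\lambda B}{16K}\Big)\le CW^{3/2}\sqrt{K/B}.
\]
Therefore
\begin{equation}\label{eq:core}
\Reg(\alg)\le(1+\gamma)\cL(\cI)+C\big(W^{3/2}\sqrt{\log B/B}+W+\Gamma\big).
\end{equation}
With~\eqref{eq:comp}, this proves the theorem for $\Reg$. Since $\DR=\Reg+\Delta$ for every controller, passing to $\DR$ adds $-\gamma\Delta$ to the right side. By~\eqref{eq:Delta} this is at most $C\Gamma$, which proves~\eqref{eq:main}.\qed

\subsection{Analysis of Audits (Proof of Lemma~\ref{lem:audit})}\label{app:audit}

We first analyze one probe.

\begin{lemma}\label{lem:probe}
Let $P\in\cQ$. Suppose that, during a probe of size $H$, every kernel is within total variation distance $1/H$ of $P$ at every $(s,a)$. Given the history before the probe, with probability at least $3/4$ its output $Q$ satisfies $|g(\pi;Q,f)-g(\pi;P,f)|\le\kappa/H$ for all $\pi\in\Pi$ and all $[0,1]$-valued $f$.
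\end{lemma}

\begin{proof}
\emph{Confidence sets.} Fix $(s,a)$. Let $\zeta_N\in\mathbb R^{\mathcal S}$ be the sum of $\mathbf 1_{s_{t+1}}-P_t(\cdot\mid s,a)$ over its first $N$ visits, with zero increments for visits that do not occur. This is a martingale with $\E\|\zeta_N\|_2^2\le N$. By Doob's inequality on each range $2^l\le N<2^{l+1}$,
\[
\Pr\big(\exists N\le H^2:\ \|\zeta_N\|_2>10\sqrt{SAH}\,N^{1/4}\big)\le\sum_{l:\,2^l\le H^2}\frac{2^{l/2}}{50SAH}\le\frac1{8SA}.
\]
So with probability at least $7/8$ this happens for no pair. In that case, the empirical distribution after $N$ visits is within
\[
\frac{\sqrt S\,\|\zeta_N\|_2}{2N}+\frac1H\le\frac{\beta_N}4+\frac{\beta_N}4
\]
of $P(\cdot\mid s,a)$. Then $P$ is always a feasible choice of $Q_k$, and hence
\begin{equation}\label{eq:conf}
\|Q_k(\cdot\mid s,a)-P(\cdot\mid s,a)\|_\tv\le b_k(s,a)\qquad\text{for all }k,s,a.
\end{equation}

\emph{Total bonus.} At the $n$th visit to a pair, its count at the start of the episode is at least $n-H$. On every realization, the sum of $b_k(s_t,a_t)$ over the probe is therefore at most
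\[
SA\Big(H+\sum_{N=1}^{H^2}\beta_N\Big)\le SA(1+80S\sqrt A)H .
\]
Sum the equation of Lemma~\ref{lem:poisson}(a) for $(\pi_k,P,b_k)$ along episode $k$. The endpoints contribute at most $D$, and replacing $P$ by $P_t$ costs at most $D/H$ per step. So $Hg(\pi_k;P,b_k)$ exceeds the conditional expected bonus of the episode by at most $2D$. It follows that $\E\sum_{k\le H}g(\pi_k;P,b_k)\le c_1$. By Markov's inequality, with probability at least $7/8$ some $k\le H$ has $g(\pi_k;P,b_k)\le8c_1/H$.

\emph{Conclusion.} Suppose both events hold. By~\eqref{eq:conf}, Lemma~\ref{lem:poisson}(b) and the choice of $\pi_k$, every $\pi$ satisfies
\[
g(\pi;P,b_{H+1})\le g(\pi;P,b_k)\le(1+D)g(\pi;Q_k,b_k)\le(1+D)g(\pi_k;Q_k,b_k)\le(1+D)^2\,\frac{8c_1}{H}.
\]
Applying Lemma~\ref{lem:poisson}(b) to $P$ and $Q_{H+1}$ finishes the proof.
\end{proof}

\noindent\textbf{Audits disturbed by drift.}
Level $j\ge1$ is reached only after a stage with $\lambda8^{j-1}\le T$ rounds. Thus $12(j-i)+1\le5\log T$, and an audit of scale $i$ lasts at most $n_i:=5H_0^24^i\log T$ steps. Call scale $i$ \emph{blurred} at $t$ if $\eps([t,t+n_i))>1/(H_02^i)$. Let $\omega_t$ be the sum of $2^{-i}$ over the blurred scales $i\ge1$.

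Let $\cJ$ attain $\Gamma$. For $t\in J\in\cJ$, let $d_t:=|\{u\in J:u\ge t\}|$. A blurred scale has $2^{-i}<H_0\eps(J)$ or $n_i>d_t$. Summing the two geometric series gives
\[
\omega_t\le2H_0\min\{1,\eps(J)\}+2H_0\sqrt{5\log T/d_t}.
\]
Since $\sum_{d\le|J|}d^{-1/2}\le2\sqrt{|J|}$, we obtain $\sum_t\omega_t\le9H_0\Gamma$.

\medskip\noindent\textbf{Bias.}
Suppose scale $i$ is not blurred at $t$. Lemma~\ref{lem:probe} applies to each probe of the audit with $P=P_t$. By the Azuma--Hoeffding inequality, more than half of the probes succeed, except with probability at most $e^{-(12(j-i)+1)/8}\le4^{-(j-i)}$. When they do, $|\hat\ell(\pi)-\ell_t(\pi)|\le\xi2^{-i}$ for all $\pi$. As $\psi$ is nondecreasing and vanishes on $[0,1]$, this implies
\[
\psi\big((1-\xi)2^i\ell_t(\pi)\big)\le\psi\big(2^i\hat\ell(\pi)\big)\le\psi\big(2^i\ell_t(\pi)/(1-\xi)\big).
\]
Now
\[
\E_tz_t(\pi)=\sum_{i=1}^j2^{-i}\,\E_t\big[\psi(2^i\hat\ell(\pi))\mid\text{scale }i\big].
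\]
Blurred scales contribute an error of at most $\omega_t$. Unsuccessful audits at the other scales contribute at most $\sum_{i\le j}2^{-i}4^{i-j}\le2\rho_t$. Identity~\eqref{eq:layer} gives both bounds.

\medskip\noindent\textbf{Cost.}
The expected number of audit steps is at most
\[
\sum_{i=1}^j\frac{2^{-i}}{\lambda4^j}\,\big(12(j-i)+1\big)H_0^24^i\le\frac{H_0^2\rho_t}\lambda\sum_{l\ge0}(12l+1)2^{-l}=\frac{26H_0^2\rho_t}\lambda .
\]
This proves Lemma~\ref{lem:audit}.\qed

\subsection{Analysis of Stages (Proof of Lemma~\ref{lem:stage})}\label{app:stage}

Put $w:=\lambda^{1/3}W(\cI)$ and $Z^\star:=\sum_tz_t(\pi_t^\star)$. If no stage is completed, the phase has $n\le\min\{\lambda,T\}$ rounds, all at level $0$. The left side is then $c_2n\le c_2w$, and we are done. Otherwise $\lambda\le T$, and so $\lambda\le w$.

\medskip\noindent\textbf{One stage.}
For losses $y_t\in[0,1]^\Pi$, exponential weights with rate $\xi$ satisfy~\cite[Theorem~2]{freund}
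\[
\sum_t\langle p_t,y_t\rangle\le\frac{\xi\min_\pi\sum_ty_t(\pi)+\ln|\Pi|}{1-e^{-\xi}}.
\]
Call $\Lambda=\Lambda_j$ the \emph{size} of a stage at level $j$. Apply the bound to $z_t/\Lambda$, and use $1-e^{-\xi}\ge\xi/(1+\xi)$ and $\sum\rho_t\le\Lambda$. The stage, complete or not, contributes at most
\begin{equation}\label{eq:onestage}
(1+\xi)\min_\pi Z(\pi)+c_3\Lambda
\end{equation}
to the left side, where $Z$ is its final vector. The failure test ensures $\min_\pi Z(\pi)\le(M+1)\Lambda$.

\medskip\noindent\textbf{Total size of the stages.}
Call a completed stage \emph{interior} if all its rounds start in one interval of $\cI$, and \emph{crossing} otherwise. Let $U$ and $F$ be the total sizes of the interior stages that time out and that fail, respectively. Define $U'$ and $F'$ likewise for crossing stages. Let $\Lambda_{\rm end}$ be the size of the unfinished, possibly empty, stage that follows the last completed one.

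A stage that times out after $n$ rounds has size $\lambda^{1/3}n^{2/3}$. This is at most $\lambda^{1/3}\sum|I|^{2/3}$, summed over the intervals in which its rounds start. Each interval meets at most two crossing stages. Hence
\begin{equation}\label{eq:cross}
U'\le2w .
\end{equation}

A time-out increases the size $\Lambda$ by $3\Lambda$, and a failure decreases it by $3\Lambda/4$. The interior stages of an interval $I$ are consecutive. Suppose their net effect is to raise the level to $j$. Then one of them timed out at level $j-1$, so $\lambda8^{j-1}\le|I|$, and the net increase in size is at most $\lambda4^j\le4\lambda^{1/3}|I|^{2/3}$. Summing over $I$,
\begin{equation}\label{eq:int}
3U-\tfrac34F\le4w .
\end{equation}
Over the whole phase, $3(U+U')-\frac34(F+F')=\Lambda_{\rm end}-\lambda$. With~\eqref{eq:cross}, \eqref{eq:int} and $\lambda\le w$, this gives $\frac34F'+\Lambda_{\rm end}\le11w$. Therefore
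\[
U'+F'+\Lambda_{\rm end}\le17w .
\]

\medskip\noindent\textbf{Combining the bounds.}
Expression~\eqref{eq:onestage} is at most $5M\Lambda$. So the crossing stages and the unfinished stage contribute at most $85Mw$.

In an interior stage $\pi_t^\star$ is constant, so $\min_\pi Z(\pi)$ is at most that stage's share of $Z^\star$. In particular $MF\le Z^\star$. By~\eqref{eq:int}, the interior stages contribute at most
\[
(1+\xi)Z^\star+c_3(U+F)\le(1+\xi)Z^\star+c_3\big(\tfrac54F+\tfrac43w\big)\le(1+2\xi)Z^\star+Mw .
\]
Adding the two contributions proves Lemma~\ref{lem:stage}.\qed

\section{Proofs of Theorem~\ref{th:price} and Proposition~\ref{prop:drift}}\label{app:lower}

\subsection{Helper Lemma: A Two-State Family}

Label two states $0,1$ and two actions $\pm1$. Any further action behaves as $+1$. For $\theta\in[-\frac12,\frac12]^T$, let $s_0=0$, $r_t(s,a)=\mathbf 1\{s=1\}$, and
\[
P_t(1\mid s,a)=\tfrac12+a\theta_t=1-P_t(0\mid s,a)\qquad\text{for all }s.
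\]
Assumption~\ref{ass:mix} holds, $\eps_t=|\theta_{t+1}-\theta_t|$, and $g_t^\star=\frac12+|\theta_t|$. Since $J^X\le\sum_{t<T}(\frac12+\theta_t\E a_t)$,
\begin{equation}\label{eq:wrong}
\Reg(X)\ge\sum_t2|\theta_t|\Pr(a_t\theta_t<0).
\end{equation}
Call time $t$ \emph{seen} if $s_{t+1}$ is revealed to the agent. At most $2B$ times are seen. The next lemma is an adaptive form of Assouad's method~\cite{tsybakov}.

\begin{lemma}\label{lem:assouad}
Let the functions $\varphi_k:\{0,\dots,T-1\}\to[0,\alpha_k]$ have disjoint supports, with $\alpha_k\le1/4$. Let $\theta=\sum_k\sigma_k\varphi_k$ with independent uniform signs, and let $N_k$ count the seen times in the support of $\varphi_k$. Averaging over the signs, every agent satisfies
\[
\E\,\Reg(X)\ge\sum_k\|\varphi_k\|_1\big(\tfrac12-4\alpha_k^2\,\E N_k\big)_+ .
\]
\end{lemma}

\begin{proof}
Given the agent's record, a newly revealed state $s_{t+1}$ is Bernoulli with mean $\frac12+a_t\theta_t$. For $|x|\le1/4$, the Kullback--Leibler divergence between Bernoulli laws with means $\frac12\pm x$ is at most $16x^2$. By the chain rule and Pinsker's inequality, flipping $\sigma_k$ changes the law of the record by at most
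\[
\sqrt{8\alpha_k^2\,\E_\sigma N_k}\le\tfrac12+4\alpha_k^2\,\E_\sigma N_k
\]
in total variation. At each time in the support of $\varphi_k$, the averaged probability of a wrong action is thus at least $(\frac14-2\alpha_k^2\E N_k)_+$. Apply~\eqref{eq:wrong}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:price}(i) and (ii)}

\noindent\textbf{Upper bounds.}
Let $\cI$ attain $\Phi=\Phi(\beps,B)$, write $W=W(\cI)$, and let $\mathcal M\in\mathfrak M(\beps)$. Since $W\ge T^{2/3}\ge B\log T$, we have $W\sqrt{\log T}\le W^{3/2}/\sqrt B$. Hence $W\le\Phi$ and $\Gamma\le\Phi$. Also $\cL(\cI)\le4D\Phi$ by~\eqref{eq:Ldrift}. So~\eqref{eq:core} gives $\Reg(\alg)\le C\sqrt{\log B}\,\Phi$, and (ii) follows from the lower bound in (i).

An agent that knows $\beps$ can compute $W$ and run Algorithm~\ref{alg} with
\[
\lambda_k=8^k\lceil(W/B)^{3/2}\rceil,\qquad B_k=\lfloor B2^{-k-1}\rfloor .
\]
Then $B_k\ge1$, $\sum_kB_k\le B$ and $\lambda_{K-1}\ge W^{3/2}\ge T$, so~\eqref{eq:sum} still holds. Its bracket is at most
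\[
\big(4C_12^\nu-\tfrac1{16}4^\nu\mathbf 1\{\nu\ge1\}\big)W^{3/2}/\sqrt B\le C\Phi .
\]
This proves the upper bound in (i).

\medskip\noindent\textbf{A greedy partition.}
Set $\beps_{T-1}:=1$. For real $\lambda\in(0,T]$, put $\delta(I):=(\lambda/|I|)^{1/3}$. Build a partition $\cI_\lambda$ from left to right, closing the current interval $I$ as soon as
\[
\min\Big\{1,\sum_{t\in I}\beps_t\Big\}\ge\delta(I).
\]
The last interval may fail to close, in which case it has $\delta(I)>1$. Every interval satisfies $\min\{1,\beps(I)\}\le2\delta(I)$, because it is a singleton or the test failed one step before its end.

Let $G(\lambda):=\sum_{I\in\cI_\lambda}\delta(I)^{-2}=\lambda^{-2/3}W(\cI_\lambda)$. Then $\sum_I|I|\delta(I)=\lambda G(\lambda)$, so $G(\lambda)\le B$ implies $\Phi\le3\lambda B$. We have $G(T)=1$, and $G(\lambda)\ge(T/\lambda)^{2/3}\to\infty$ as $\lambda\to0$. Fix $\lambda$ with $G(\lambda)>B\ge G(2\lambda)$. Then $\Phi\le6\lambda B$. The closed intervals $I_1,I_2,\dots$ of $\cI_\lambda$ have $\delta_k:=\delta(I_k)\le1$ and
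\[
\sum_k\delta_k^{-2}\ge B-1\ge B/2.
\]

\medskip\noindent\textbf{Selecting independent intervals.}
By the closing rule, there is a sequence $(x_t)$ with $0\le x_{t+1}-x_t\le\beps_t$ whose increments over $t\in I_k$ sum to exactly $\delta_k$. Let $y_k$ be its value at the first time of $I_k$. Then $y_{k+1}=y_k+\delta_k$, and $x_t\in[y_k,y_k+\delta_k]$ on $I_k$.

Go through the indices in increasing order of $\delta_k$. Select $k$ if $(y_k-2\delta_k,y_k+2\delta_k)$ is disjoint from the corresponding sets of all previously selected indices. Each index $k$ can then be assigned to a selected $k'$ with $\delta_{k'}\le\delta_k$ and $|y_k-y_{k'}|<4\delta_k$.

Consider the indices assigned to $k'$ with $\delta_k\in[2^l\delta_{k'},2^{l+1}\delta_{k'})$. Their points $y_k$ are $2^l\delta_{k'}$-separated and lie at distance less than $8\cdot2^l\delta_{k'}$ from $y_{k'}$. So there are at most $16$ of them. Since $16\sum_{l\ge0}4^{-l}<22$,
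\[
\sum_{k\text{ selected}}\delta_k^{-2}\ge B/44 .
\]

\medskip\noindent\textbf{Lower bound.}
For selected $k$, let
\[
\varphi_k(t):=\tfrac1{40}\min\big\{\delta_k,\ (2\delta_k-|x_t-y_k|)_+\big\}.
\]
As functions of $x_t$, these are $\frac1{40}$-Lipschitz and positive on disjoint open intervals. Every signed sum therefore has drift at most $\beps$. Also $\varphi_k=\delta_k/40$ on $I_k$, and $|I_k|\delta_k^3=\lambda$. Lemma~\ref{lem:assouad} gives
\[
\E\,\Reg(X)\ge\frac\lambda{40}\sum_{k\text{ selected}}\Big(\frac{\delta_k^{-2}}2-\frac{\E N_k}{400}\Big)\ge\frac{\lambda B}{40}\Big(\frac1{88}-\frac1{200}\Big)\ge c\,\Phi .
\]
This proves (i) and (ii).\qed

\subsection{Proof of Theorem~\ref{th:price}(iii)}

For a partition $\cI$, let $\beps^{\cI}$ equal $1$ at the last time of each interval and $0$ elsewhere. Every $\theta$ that is constant on the intervals of $\cI$ gives a member of $\mathfrak M(\beps^\cI)$. By (i),
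\begin{equation}\label{eq:known}
\Reg^\star(\beps^\cI,B)\le C\,W(\cI)^{3/2}/\sqrt B .
\end{equation}

Let $R:=\lfloor(\log B)/10\rfloor\ge1$. Starting at time $0$, lay out consecutive groups $q=1,\dots,R$. Group $q$ consists of $32^q$ cells of length $d_q:=\lfloor T64^{-q}\rfloor\ge T64^{-q}/2$. The total length is less than $T$. Put $\alpha_q:=\frac18\sqrt{32^qR/B}\le\frac18$.

In instance $q$, each cell of each group $q'\le q$ has $\theta=\pm\alpha_{q'}$ with an independent sign, and $\theta=0$ afterwards. Its partition $\cI_q$ consists of these cells and the remaining interval. Hence
\[
W(\cI_q)\le T^{2/3}\Big(1+\sum_{q'\le q}2^{q'}\Big)\le2^{q+1}T^{2/3}.
\]

In instance $R$, some group $q$ receives at most $B/R$ updates in expectation. Instances $q$ and $R$ agree in distribution, drift bounds included, through the end of that group. So the same bound holds in instance $q$, and the group contains at most $2B/R+1\le3B/R$ seen times in expectation. By Lemma~\ref{lem:assouad}, the average regret in instance $q$ is at least
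\[
d_q\alpha_q\Big(\frac{32^q}2-\frac{12\alpha_q^2B}R\Big)\ge\frac{d_q\alpha_q32^q}4\ge\frac{8^{q/2}T}{64}\sqrt{\frac RB}\ge c\,W(\cI_q)^{3/2}\sqrt{\frac{\log B}B}.
\]
Together with~\eqref{eq:known}, this proves (iii).\qed

\medskip
These instances have $\cL(\cI_q)=0$ and $W(\cI_q)+\Gamma\le2W(\cI_q)^{3/2}/\sqrt B$. Thus the first additive term of Theorem~\ref{th:main} cannot be improved, even in its logarithm.

\subsection{Proofs of Theorem~\ref{th:price}(iv) and Proposition~\ref{prop:drift}}

Let $n:=\lceil B^{1/3}\rceil$, $k:=\lceil2B/n\rceil$ and $d:=\lfloor T/(nk)\rfloor$. Since $nk\le3B$ and $T\ge32B$, we have $d\ge2$ and $kd\ge T/(2n)$. Also $k\le3n^2$. Lay out $n$ consecutive windows, each made of $k$ cells of length $d$.

Consider a partition that cuts one window into at most $3k$ intervals and has at most one interval on either side of it. By concavity,
\begin{equation}\label{eq:storm}
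W\le2T^{2/3}+(3k)^{1/3}(T/n)^{2/3}\le5T^{2/3}.
\end{equation}
By~\eqref{eq:known}, part (iv) follows if we force regret $cT/n$ with a $\theta$ that is constant on the intervals of such a partition.

\medskip\noindent\textbf{Update times independent of the observations.}
The law of the set of seen times does not depend on $\theta$. Some window contains at most $2B/n\le k$ seen times in expectation. Give its cells independent values $\pm1/4$, and set $\theta=0$ elsewhere. Lemma~\ref{lem:assouad} gives average regret at least
\begin{equation}\label{eq:oblivious}
\frac d4\Big(\frac k2-\frac k4\Big)\ge\frac T{32n}.
\end{equation}

\medskip\noindent\textbf{Deterministic agents.}
For $\theta\equiv1/2$ the whole run is deterministic, and some window contains at most $k$ seen times. Obtain $\theta'$ by changing the value to $-1/2$ at all unseen times of that window. The agent receives the same observations and takes the same actions under $\theta$ and $\theta'$. At each of the at least $kd-k$ changed times, its action is wrong in one of the two instances. By~\eqref{eq:wrong}, one of them has regret at least $k(d-1)/2\ge T/(8n)$. Both are constant on a partition that cuts the window into at most $2k+1$ intervals. This proves (iv).

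\medskip\noindent\textbf{Schedules computed from the drift.}
Treat any times after the last window as one more cell. The third state is never entered. Redefine its successor, under both actions, to be $0$ in even cells and $1$ in odd cells. Assumption~\ref{ass:mix} holds with $m=2$ and $\eta=1$, and the gains and observations are unchanged.

For every $\theta$ that is constant on cells, the exact drift is now $1$ between cells and $0$ elsewhere. The law of the update times is therefore the same for all such $\theta$, and~\eqref{eq:oblivious} yields an instance with $\Reg(X)\ge cTB^{-1/3}$.

On this instance, a partition of the form in~\eqref{eq:storm} has $\cL=0$. The partition into at most $3B+1$ cells gives $\Gamma\le\sqrt{(3B+1)T\log T}$. Since $T^{2/3}\le T/\sqrt B$, inequality~\eqref{eq:core} gives the stated bound on $\Reg(\alg)$. This proves Proposition~\ref{prop:drift}.\qed

\end{document}
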